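\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.4cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\gra}{gra}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{The sharp threshold for freely varying metrics in forward-backward splitting for monotone inclusions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}
Convergence theorems for variable metric forward-backward splitting for monotone inclusions assume that the metrics are monotone up to summable errors. We determine when this assumption can be dropped. Let the metrics vary arbitrarily between $U/\kappa$ and $U$. Let $\theta$ be the half-angle of the smallest sector containing the numerical ranges of the Jacobians of the cocoercive operator $B$. If $\kappa<\cot^2(\theta/2)$, then, under an explicit step size bound, the algorithm converges with finite length on every solvable finite-dimensional problem $0\in\partial g(x)+Bx$. If $\kappa>\cot^2(\theta/2)$, it fails for some convex $g$ and some $U$, however small the step size. Thus the threshold is exact for each individual nonlinear operator $B$. The convergence theorem also covers set-valued sectorial operators and over-relaxation. In Hilbert spaces it gives square-summable residuals, and strong convergence under an error bound. The main tool is a sharp extension of cyclic monotonicity to operators that have no potential.

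\section{Introduction}

Throughout, $H$ is a real Hilbert space. We consider the monotone inclusion
\begin{equation}\label{problem}
\text{find } x\in H \text{ such that } 0\in Ax+Bx,
\end{equation}
where $A:H\to2^H$ is maximal monotone, $B:H\to H$ is $\beta$-cocoercive, and $\Omega=\zer(A+B)$ is nonempty. Given self-adjoint strongly positive operators $U_k$, the variable metric forward-backward splitting algorithm is
\begin{equation}\label{algorithm}
\left\{\begin{aligned}
p_k&=J_{\gamma_kU_kA}(x_k-\gamma_kU_kBx_k),\\
x_{k+1}&=x_k+\lambda_k(p_k-x_k).
\end{aligned}\right.
\end{equation}
Combettes and V\~u \cite{CV14} proved weak convergence for $\lambda_k\le1$ when the $U_k$ are uniformly bounded above and below and
\begin{equation}\label{summable}
(1+\eta_k)U_{k+1}\succeq U_k,\qquad \eta_k\ge0,\qquad \textstyle\sum_k\eta_k<\infty .
\end{equation}
Cui, Tang and Zhu \cite{CTZ}, whose paper is our starting point, kept \eqref{summable}. Following Combettes and Yamada \cite{CY}, they enlarged the parameter range, up to uniform margins, to
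\begin{equation}\label{range}
\gamma_k\|U_k\|<2\beta,\qquad \lambda_k<2-\gamma_k\|U_k\|/(2\beta).
\end{equation}

Condition \eqref{summable} makes the iterates quasi-Fej\'er monotone \cite{CV13}. Conditions of this kind underlie the work on variable metric proximal point methods \cite{PLS,LMN}, on averaged iterations \cite{Gl}, and on learned metrics \cite{SO}. They are restrictive: in finite dimension, \eqref{summable} forces $\sum_k\|U_{k+1}-U_k\|<\infty$, so the metric must eventually stop adapting. In minimization problems the objective is a Lyapunov function for all metrics at once, and bounded metrics suffice under the Kurdyka--\L ojasiewicz inequality \cite{CPR}. An inclusion has no objective. To our knowledge, it has not been known which inclusions allow the metric to keep changing, or by how much.

This paper answers that question. We replace \eqref{summable} by
\begin{equation}\label{band}
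\frac{\gamma}{\kappa}\,U\preceq\gamma_kU_k\preceq\gamma U\qquad(k\ge0),
\end{equation}
where $\gamma>0$, $\kappa\ge1$, and $U$ is self-adjoint and strongly positive. Nothing else relates consecutive metrics, and they may depend on the iterates in any way. Suppose that $A+B$ is $\theta$-sectorial. For a smooth operator this means that the numerical ranges of its Jacobians lie in the sector $|\arg z|\le\theta$. Theorem \ref{main} shows that, for a constant relaxation parameter $\lambda\in(0,2)$, the algorithm converges with finite length in finite dimension whenever
\begin{equation}\label{introcond}
\kappa<\Big(1-\frac{\gamma\|U\|}{\beta}\Big)\cot^2\frac{\theta+\chi}{2},\qquad \chi=\arcsin\max\{\lambda-1,0\}.
\end{equation}
It needs no strong monotonicity, no error bound and no boundedness of $\Omega$. Theorem \ref{converse} is the converse: \emph{every} cocoercive operator of angle $\theta$ produces nonconvergence once $\kappa>\cot^2(\theta/2)$. In addition, Theorem \ref{full} shows that, for sectorial problems in finite dimension, the whole range \eqref{range} is available when the parameters and the metrics merely converge, at any speed.

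The proof rests on the inequality
\begin{equation}\label{introcyc}
\sum_k\ip{y_k}{p_{k-1}-p_k}\le\sin\theta\,\Big(\sum_k\|y_k\|^2\Big)^{1/2}\Big(\sum_k\|p_{k-1}-p_k\|^2\Big)^{1/2},
\end{equation}
which we prove for every cycle $(p_k,y_k)$ in the graph of a $\theta$-sectorial operator. For $\theta=0$ this is Rockafellar's cyclic monotonicity \cite{Ro}. It serves as a substitute for the missing objective.

Several ideas come from elsewhere. Sectorial linear operators are classical \cite{Ka}, and their links with $n$-cyclic monotonicity and angle-boundedness are due to Asplund \cite{As} and to Baillon and Haddad \cite{BH}. Testing a monotone nonlinearity against a noncausal Fourier multiplier is the method of Zames and Falb \cite{ZF}. Measuring the phase of a nonlinear system with conjugate functions, and adding phases around a loop, is done by Chen et al.\ \cite{Ch}. The finite net of directions in Lemma \ref{chain} comes from the theory of self-contracted curves \cite{DDDL,DDD}; see also \cite{ST}. B\"ohm and Daniilidis \cite{BD} used that theory to obtain finite length for the proximal gradient method in a fixed metric.

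Section 2 introduces sectorial operators. Section 3 contains the lemmas and the three theorems. Section 4 gives applications, and Section 5 gives examples showing that the hypotheses are needed. Section 6 concludes.

\section{Preliminaries}

We use the standard facts on monotone operators in \cite{BC}. In particular, if $M$ is maximal monotone, then $J_M=(I+M)^{-1}$ is nonexpansive and defined on $H$, $\zer M$ is closed and convex, and $\gra M$ is sequentially closed in the weak$\times$strong topology. The operator $A+B$ is maximal monotone. The letter $C$ denotes constants that may change from line to line and do not depend on the iteration indices.

\begin{definition}
Let $\theta\in[0,\pi/2)$. A linear operator $D$ on a Euclidean space is \emph{$\theta$-sectorial} if, for all $u$ and $v$,
\begin{equation}\label{sector}
\ip{Du}{u}\ge0,\qquad |\ip{Du}{v}-\ip{Dv}{u}|\le\tan\theta\,\big(\ip{Du}{u}+\ip{Dv}{v}\big).
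\end{equation}
Equivalently, the Hermitian product $\ip{D\xi}{\xi}$ lies in the sector $|\arg z|\le\theta$ for all $\xi=u+\ii v$.
\end{definition}

\begin{definition}
(i) Let $F:H\to H$ be Lipschitz. Its \emph{compression} to a finite-dimensional subspace $E$ is $P_EF|_E$. The \emph{angle} $\theta(F)$ is the least $\theta$ such that the Jacobian of every compression is $\theta$-sectorial almost everywhere. If there is no such $\theta$, we put $\theta(F)=\pi/2$.

(ii) Let $\theta<\pi/2$. An operator $M:H\to2^H$ is \emph{$\theta$-sectorial} if every finite subset of $\gra M$ can be approximated arbitrarily well, in norm, by points of the graph of a Lipschitz map $F$ with $\theta(F)\le\theta$.
\end{definition}

The operators satisfying \eqref{sector} form a closed convex cone. Hence, if $\theta(F)\le\theta$, mollifying a compression of $F$ gives a smooth monotone map whose Jacobian is $\theta$-sectorial everywhere.

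Recall that $A$ is \emph{$n$-cyclically monotone} if $\sum_{j=1}^n\ip{y_j}{x_j-x_{j+1}}\ge0$ whenever $y_j\in Ax_j$ and $x_{n+1}=x_1$.

\begin{lemma}\label{calculus}
\emph{(i)} If $A$ is $\theta$-sectorial and $\theta(B)\le\theta$, then $A+B$ is $\theta$-sectorial.

\emph{(ii)} Let $L$ be self-adjoint and strongly positive. Then $\theta(LFL)=\theta(F)$, and $LML$ is $\theta$-sectorial whenever $M$ is.

\emph{(iii)} A maximal monotone operator that is $n$-cyclically monotone, $n\ge3$, is $\pi/n$-sectorial. The subdifferential of a proper lower semicontinuous convex function is $0$-sectorial.
\end{lemma}

\begin{proof}
Parts (i) and (ii) hold because \eqref{sector} is preserved by sums and by $D\mapsto L^*DL$.

For (iii), the Yosida approximation $A_\eps=(A^{-1}+\eps I)^{-1}$ is Lipschitz and $n$-cyclically monotone, and $A_\eps(x+\eps y)=y$ for $y\in Ax$. Each Jacobian $D$ of a compression of $A_\eps$ is $n$-cyclically monotone. Testing $D$ on $x_j=u\cos\frac{2\pi j}{n}\pm v\sin\frac{2\pi j}{n}$ gives
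\[
\sin\tfrac{2\pi}{n}\,|\ip{Du}{v}-\ip{Dv}{u}|\le\big(1-\cos\tfrac{2\pi}{n}\big)\big(\ip{Du}{u}+\ip{Dv}{v}\big).
\]
Thus $\theta(A_\eps)\le\pi/n$. For a subdifferential this holds for every $n$.
\end{proof}

The next lemma is the equality case of the Kantorovich inequality.

\begin{lemma}\label{turn}
Let $\kappa\ge1$, $\psi=\arcsin\frac{\kappa-1}{\kappa+1}$ and $\xi\in\mathbb C=\mathbb R^2$. For either sign there is a self-adjoint $W$ with $I/\kappa\preceq W\preceq I$ and $W\xi=\kappa^{-1/2}e^{\pm\ii\psi}\xi$.
\end{lemma}

\begin{proof}
For $|\varsigma|=1$, the map $Wz=\frac12(1+\kappa^{-1})z+\frac12(1-\kappa^{-1})\varsigma\bar z$ is self-adjoint with eigenvalues $1$ and $1/\kappa$. If $\xi\ne0$, then $W\xi/\xi$ describes the circle with diameter $[1/\kappa,1]$ as $\varsigma$ varies. This circle contains $\kappa^{-1/2}e^{\pm\ii\psi}$.
\end{proof}

We shall normalize \eqref{algorithm} as follows. Put $L=(\gamma U)^{1/2}$, and replace $x_k,p_k,A,B$ by $L^{-1}x_k$, $L^{-1}p_k$, $LAL$, $LBL$. Angles are unchanged. The operator $\gamma_kU_k$ becomes $W_k=L^{-1}\gamma_kU_kL^{-1}$, and
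\begin{equation}\label{normal}
W_k^{-1}(x_k-p_k)-Bx_k\in Ap_k,\qquad B\text{ is }\tfrac1b\text{-cocoercive},\quad b=\frac{\gamma\|U\|}{\beta}.
\end{equation}

\section{Forward-backward splitting with freely varying metrics}

We begin with four lemmas. For a periodic sequence $u$, we write $|u|=(\sum_k\|u_k\|^2)^{1/2}$, where sums run over one period. The case $\lambda=1$ of the first lemma is \eqref{introcyc}.

\begin{lemma}\label{cyclic}
Let $M$ be $\theta$-sectorial and $\lambda\in(0,1]$. Let $p,y,v$ be $N$-periodic sequences such that $y_k\in Mp_k$ and $p_{k-1}-p_k=v_k-(1-\lambda)v_{k-1}$. Then
\[
\sum_k\ip{y_k}{v_k}\le\sin\theta\,|y|\,|v| .
\]
\end{lemma}

\begin{proof}
Reverse the order of the indices, so that $p_{k+1}-p_k=v_k-(1-\lambda)v_{k+1}$. Expand periodic sequences as $p_k=\sum_\omega\hat p(\omega)e^{\ii\omega k}$, where $\omega=2\pi j/N$ and $0\le j<N$. With $\zeta=1-e^{\ii\omega}$ and $\eps=(1-\lambda)/\lambda$, we have
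\begin{equation}\label{vp}
-\zeta\hat p=\lambda(1+\eps\zeta)\hat v .
\end{equation}
So $v$ depends linearly and continuously on $p$, and $\hat v(0)=0$.

By approximation we may assume $\theta>0$ and $y_k=Fp_k$ with $\theta(F)\le\theta$. Let $E$ be the span of the $p_k$. Projecting the $y_k$ onto $E$ keeps the left side of the inequality and does not increase the right side. After mollification, we may therefore assume that $F:E\to E$ is smooth with $\theta$-sectorial Jacobians.

\emph{Step 1: a multiplier.} Put $a=\theta/\pi$ and $\phi=(\pi-\theta)/2$. Using principal branches, define
\[
\Theta(z)=(1-e^{2\pi\ii z})^{a-1}(1+e^{2\pi\ii z})^{-a},\qquad\im z>0 .
\]
This function is holomorphic and $1$-periodic. For $0<|s|<\frac12$ its boundary values are
\[
\Theta(s)=\varpi(s)\,e^{-\ii\pi s}e^{\ii\phi\operatorname{sgn}s},\qquad \varpi(s)=\tfrac12|\sin\pi s|^{a-1}(\cos\pi s)^{-a}.
\]
The weight $\varpi$ is even and integrable. For $\omega\in[0,2\pi]$, set
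\[
\Gamma(\omega)=\sin\theta\int_0^{1/2}e^{\ii(\omega-\pi)s}\varpi(s)\,ds,\qquad m(\omega)=\overline{\Gamma(\omega)}/\Gamma(\omega).
\]
Since $|\omega-\pi|s\le\pi s\le\pi/2$, we have $\re\Gamma>0$ and
\[
\frac{|\im\Gamma|}{\re\Gamma}\le\frac{\int_0^{1/2}\varpi(s)\sin\pi s\,ds}{\int_0^{1/2}\varpi(s)\cos\pi s\,ds}
=\frac{\int_0^{\pi/2}\tan^{a}x\,dx}{\int_0^{\pi/2}\tan^{a-1}x\,dx}=\tan\frac\theta2 .
\]
Here we used $\int_0^{\pi/2}\tan^rx\,dx=\pi/(2\cos\frac{\pi r}{2})$ for $|r|<1$. Hence $|m|=1$ and $|\arg m|\le\theta$. Also $\Gamma(2\pi-\omega)=\overline{\Gamma(\omega)}$, so the operator $\mathcal N$ with Fourier symbol $m\zeta$ maps real sequences to real sequences.

\emph{Step 2: positivity.} We claim that every $N$-periodic sequence $q$ in $E$ satisfies
\begin{equation}\label{positive}
\sum_k\ip{Fq_k}{(\mathcal Nq)_k}\ge0 .
\end{equation}
For $\omega\ne0$ put $c_\omega=-\zeta\hat q(\omega)/\Gamma(\omega)$, so that $c_{2\pi-\omega}=\overline{c_\omega}$. The function
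\[
\Psi(z)=\Theta(z)\sum_{\omega\ne0}c_\omega e^{\ii\omega z}
\]
is a power series in $e^{2\pi\ii z/N}$ without constant term. Let $\Phi$ be its primitive of the same form. Write $z=t+\ii h$ and define the $E$-valued maps
\[
X=X_0+\im(e^{\ii\phi}\Phi),\qquad Z=-\im(e^{-\ii\phi}\Phi)=\im(e^{\ii\theta}e^{\ii\phi}\Phi),
\]
where the constant $X_0$ is chosen below.

For $|\xi|=1$ and $0\le r\le1$ we have $|1-\xi|\le2|1-r\xi|$. Thus $|\Theta(t+\ii h)|\le2|\Theta(t)|$, and $\Psi(\cdot+\ii h)$ converges in $L^1(0,N)$ as $h\downarrow0$. Since $\Phi(\cdot+\ii h)$ has mean zero, it converges uniformly to a primitive of the limit. On the real axis,
\[
\Psi(k+s)=e^{\ii\phi\operatorname{sgn}s}\varpi(s)\rho_k(s),\qquad \rho_k(s)=\sum_{\omega\ne0}c_\omega e^{\ii\omega k}e^{\ii(\omega-\pi)s}\in E .
\]
As $\sin2\phi=\sin\theta$, at $t=k+s$ we obtain
\[
(X_t,Z_t)=\begin{cases}(\sin\theta\,\varpi\rho_k,\ 0),&0<s<\frac12,\\ (0,\ \sin\theta\,\varpi\rho_k),&-\frac12<s<0.\end{cases}
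\]
Therefore $X(k+1)-X(k)=\sum c_\omega\Gamma(\omega)e^{\ii\omega k}=q_{k+1}-q_k$. We choose $X_0$ so that $X=q_k$ on $[k-\frac12,k]$. Likewise,
\[
Z(k)-Z(k-\tfrac12)=\sum c_\omega\overline{\Gamma(\omega)}e^{\ii\omega k}=-(\mathcal Nq)_k .
\]
It follows that $\mathcal I(h)=\int_0^N\ip{F(X)}{Z_t}(t+\ii h)\,dt$ tends to $-\sum_k\ip{Fq_k}{(\mathcal Nq)_k}$ as $h\downarrow0$. It tends to $0$ as $h\to\infty$.

For $h>0$, the Cauchy--Riemann equations give $Z_t=\cos\theta\,X_t+\sin\theta\,X_h$ and $Z_h=\cos\theta\,X_h-\sin\theta\,X_t$. Put $D=F'(X)$. Integrating by parts in $t$, we get
\begin{align*}
\mathcal I'(h)&=\int_0^N\big(\ip{DX_h}{Z_t}-\ip{DX_t}{Z_h}\big)\,dt\\
&=\int_0^N\Big(\cos\theta\big(\ip{DX_h}{X_t}-\ip{DX_t}{X_h}\big)+\sin\theta\big(\ip{DX_h}{X_h}+\ip{DX_t}{X_t}\big)\Big)dt .
\end{align*}
This is nonnegative by \eqref{sector}, which proves \eqref{positive}.

\emph{Step 3: conclusion.} Inequality \eqref{positive} for $F=I$ gives $\re(m\zeta)\ge0$. Hence we may define $q=(I+\eps\mathcal N)^{-1}p$ and $g=-\mathcal Nq/\lambda$. Since $p-q=\eps\mathcal Nq$, the monotonicity of $F$ and \eqref{positive} give $\sum_k\ip{y_k}{g_k}\le0$. By \eqref{vp},
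\[
\hat g=\mu\hat v,\qquad\mu=\frac{1+\eps\zeta}{\bar m+\eps\zeta}.
\]
Because $\re((1+m)\zeta)\ge0$,
\[
\Big|\frac{\mu-1}{\mu+1}\Big|=\frac{|1-\bar m|}{|1+\bar m+2\eps\zeta|}\le\frac{|1-\bar m|}{|1+\bar m|}\le\tan\frac\theta2 .
\]
This is equivalent to $2\re\mu\ge\cos\theta\,(1+|\mu|^2)$, and hence to $|1-\mu\cos\theta|\le\sin\theta$. By Parseval's identity,
\[
\sum_k\ip{y_k}{v_k}\le\sum_k\ip{y_k}{v_k-\cos\theta\,g_k}\le\sin\theta\,|y|\,|v| .\qedhere
\]
\end{proof}

To use Lemma \ref{cyclic}, we close a piece of a trajectory into a cycle. We write $|u|_{k,l}=(\sum_{i=k}^{l-1}\|u_i\|^2)^{1/2}$.

\begin{lemma}\label{energy}
Let $M$ be maximal monotone and $\theta$-sectorial. Let $\lambda\in(0,1]$, $t>0$ and $C_0,\psi,\chi\ge0$, with $\theta+\psi+\chi<\pi/2$. Suppose that, for all $0\le k<l$,
\begin{equation}\label{hyp}
\begin{gathered}
y_k\in M(x_k-d_k),\qquad \|x_{k+1}-x_k+\lambda d_k\|\le\lambda\sin\chi\,\|d_k\|,\\
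|ty-d|_{k,l}\le\sin\psi\,|d|_{k,l}+C_0\|d_k\| .
\end{gathered}
\end{equation}
Then $\|x_{k+1}-x_k\|\le2\|d_k\|$ and $\|y_k\|\le C\|d_k\|$. Moreover, for all $k<l$ and $(w,w^*)\in\gra M$,
\begin{equation}\label{E}
|d|_{k,l}^2\le C\big(\|w^*\|\,\|x_l-w\|+\|d_k\|\,\|x_k-w\|+\|w^*\|^2+\|d_k\|^2\big).
\end{equation}
The constant $C$ depends only on $\theta,\psi,\chi,\lambda,t,C_0$.
\end{lemma}

\begin{proof}
The first two bounds follow from \eqref{hyp} with $l=k+1$.

A \emph{move} from $x$ to $x'$ is a pair $(d,y)$ with $y\in M(x-d)$. Its \emph{defects} are $f=ty-d$ and $h=x'-x+\lambda d$, and its \emph{cost} is $\|f\|^2+\|h\|^2$.

Given $x\in H$ and $(w,w^*)\in\gra M$, take $d=x-J_{tM}(x+tw^*)$ and $y=w^*+d/t$. Then $y\in M(x-d)$ and $f=tw^*$. Since $J_{tM}(w+tw^*)=w$, the point $x-\lambda d$ is no farther from $w$ than $x$ is. We choose $h$ to push this point toward $w$. Repeating the construction, we reach $w$ in any prescribed number $n$ of moves, each with $\|h\|\le\|x-w\|/n$. The total cost is at most $nt^2\|w^*\|^2+\|x-w\|^2/n$. Its infimum over $n$ is at most
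\begin{equation}\label{cost}
2t\|w^*\|\,\|x-w\|+t^2\|w^*\|^2 .
\end{equation}

Now follow the given sequence from $x_k$ to $x_l$. Append moves from $x_l$ to $w$, and then from $w$ to $x_k-d_k$, using the graph points $(w,w^*)$ and $(x_k-d_k,y_k)$. Add $d_k$ to the last defect $h$, so that the last move ends at $x_k$. Let $\mathcal E$ be the square root of the total cost of the appended moves, plus $C_0\|d_k\|$. By \eqref{cost}, the infimum of $\mathcal E^2$ over the numbers of moves is bounded by the right side of \eqref{E}. So it suffices to prove $|d|\le C\mathcal E$, where $x,d,y,f,h$ now denote the periodic sequences along the cycle.

The points $p_i=x_i-d_i$ satisfy $p_{i-1}-p_i=d_i-(1-\lambda)d_{i-1}-h_{i-1}$. Hence Lemma \ref{cyclic} applies with
\[
v_i=d_i-\sum_{j\ge0}(1-\lambda)^jh_{i-1-j}.
\]
By \eqref{hyp},
\[
|v-d|\le|h|/\lambda\le\sin\chi\,|d|+\mathcal E/\lambda,\qquad |ty-d|\le\sin\psi\,|d|+\mathcal E .
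\]
Fix $\psi'>\psi$ and $\chi'>\chi$ with $\theta+\psi'+\chi'<\pi/2$. Suppose that
\[
\mathcal E<\min\{\sin\psi'-\sin\psi,\ \lambda(\sin\chi'-\sin\chi)\}\,|d| .
\]
Then $y$ and $v$ are nonzero, and in the space of periodic sequences their angles with $d$ are at most $\psi'$ and $\chi'$. The angle between $y$ and $v$ is thus less than $\pi/2-\theta$. This contradicts Lemma \ref{cyclic}.
\end{proof}

Finite length will come from a geometric lemma. Let $c\in(0,1]$ and $\eta\ge0$. A \emph{$(c,\eta)$-chain} in $\mathbb R^n$ is a family $(z_i,\nu_i,r_i)_{i=1}^N$ with $z_i,\nu_i\in\mathbb R^n$, $\|\nu_i\|\le1$ and $r_i>0$, such that
\[
\|z_j-z_i\|\le L_{ij},\qquad\ip{\nu_i}{z_j-z_i}\ge cr_i-\eta L_{ij}\qquad(i<j),
\]
where $L_{ij}=r_i+\dots+r_j$. Its \emph{length} is $L=L_{1N}$ and its \emph{depth} is
\[
\delta=\max_{a\le b}\big(\ip{\nu_b}{z_b-z_a}+cr_b\big).
\]
An interval $I$ of indices defines a subchain, with length $L_I$ and depth $\delta_I\le\delta$.

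\begin{lemma}\label{chain}
For all $c\in(0,1]$ and $n\ge0$ there is $\eta_n\in(0,c]$ such that every $(c,\eta_n)$-chain in $\mathbb R^n$ satisfies $\delta\ge\eta_nL$.
\end{lemma}

\begin{proof}
For $n=0$ take $\eta_0=c/3$. Then $r_{i+1}\ge2r_i$, so $\delta\ge cr_N\ge cL/2$.

Let $n\ge1$, and put $\eps=\eta_{n-1}$, $\sigma=\eps/(6n+6)$ and $\tau=\eps\sigma/32$. Fix a $\tau\sigma$-net of the ball of radius $2$, and let $P$ be its cardinality. Choose $Q$ such that any $Q+1$ unit vectors include two at distance at most $\sigma$. Set
\[
\rho_l=\Big(\frac\sigma8\Big)^l\frac{\eps}{64P},\qquad \eta=\eta_n=\frac{\eps\sigma\rho_Q}{4}\le\frac{\eps}{80P}.
\]
Suppose that some $(c,\eta)$-chain has $\delta<\eta L$, and scale it so that $L=1$. Write $u_{ij}=(z_j-z_i)/\|z_j-z_i\|$. Call a set $\mathcal J$ of indices \emph{balanced at $i$} if some convex combination of the $u_{ij}$, $j\in\mathcal J$, has norm at most $\sigma$.

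\emph{Step 1: reduction of the dimension.} Let $\mathcal J$ be balanced at $i$, let $I$ be an interval containing $i$, and let $R>0$. We claim that $\delta_I\ge\eps L_I/2$, provided that
\begin{equation}\label{flat}
L_I\le\sigma R,\quad\|z_j-z_i\|\ge R,\quad\ip{\nu_b}{z_j-z_b}\ge-\sigma\|z_j-z_i\|\qquad(b\in I,\ j\in\mathcal J).
\end{equation}
Indeed, \eqref{flat} gives $\ip{\nu_b}{u_{ij}}\ge-2\sigma$. By Carath\'eodory's theorem, we may assume that one vector $u=u_{ij}$ has weight at least $1/(n+1)$ in the convex combination. Then $|\ip{\nu_b}{u}|\le3(n+1)\sigma=\eps/2$ for all $b\in I$.

Project the $z_b$ and $\nu_b$, $b\in I$, onto $u^\perp$. This changes each $\ip{\nu_b}{z_a-z_b}$ by at most $\frac\eps2\|z_a-z_b\|$. The result is a $(c,\eps)$-chain in dimension $n-1$, so its depth is at least $\eps L_I$. The claim follows.

\emph{Step 2: the diameter $\Delta$ of $\{z_i\}$ is at least $2\rho_0$.} Fix $i$. Let $R_i$ be the largest $R>0$ for which
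\[
\mathcal J_i(R)=\big\{j>i:\ \|z_j-z_i\|\ge\max\{R,\eta L_{ij}/\sigma\}\big\}
\]
is balanced at $i$, and put $R_i=0$ if there is none. The indices $j\in\mathcal J_i(0)$ with $\|z_j-z_i\|>R_i$ do not form a balanced set. By separation, some $w$ with $\|w\|\le1$ satisfies $\ip{w}{u_{ij}}\ge\sigma$ for all of them. Every other $j>i$ has $\|z_j-z_i\|\le R_i+\eta L_{ij}/\sigma$. Hence
\begin{equation}\label{pointed}
\ip{w}{z_j-z_i}\ge\sigma\|z_j-z_i\|-2R_i-2\eta L_{ij}/\sigma\qquad(j>i).
\end{equation}

Let $i'\ge i$ be the first index with $s:=L_{ii'}>\sigma R_i$, and call $[i,i']$ the block starting at $i$. If $R_i=0$, then $i'=i$. Otherwise $i'$ exists and is at most every element of $\mathcal J_i(R_i)$. If $i'>i$, then \eqref{flat} holds for $I=[i,i'-1]$, $R=R_i$ and $\mathcal J=\mathcal J_i(R_i)$. In all cases the depth of the block is at least
\[
\max\{\eps(s-r_{i'})/2,\ cr_{i'}\}\ge\eps s/4 .
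\]
Let $a\le b$ attain this depth. For $j>i'$, the chain condition and \eqref{pointed} give
\[
\ip{\nu_b}{z_j-z_a}\ge\frac{\eps s}{4}-\eta L_{ij},\qquad
\ip{w}{z_j-z_a}\ge\sigma\|z_j-z_a\|-\frac{4s}{\sigma}-\frac{2\eta L_{ij}}{\sigma}.
\]
Label the block by a net point $e$ within distance $\tau\sigma$ of $\nu_b+\tau w$. Then
\begin{equation}\label{label}
\ip{e}{z_j-z_a}\ge\eps s/8-2\eta L_{ij}\qquad(j>i').
\end{equation}

Partition $[1,N]$ into successive blocks, and consider those with a given label. For each of them except the last, apply \eqref{label} with $j$ equal to the index $a$ of the next one. The left sides telescope to at most $2\Delta$, and each index lies in at most two of the intervals $[i,j]$. The last block has $\eps s/8\le\delta/2<\eta$. Summing over all labels, we get
\[
\eps/8\le P(2\Delta+5\eta)\le2P\Delta+\eps/16 .
\]
Thus $\Delta\ge2\rho_0$.

\emph{Step 3: contradiction.} Since $\delta<\eta$ and $L=1$, for all indices $a$ and $b$ we have
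\begin{equation}\label{small}
r_b<\eta/c\le\sigma\rho_Q/4,\qquad\ip{\nu_b}{z_a-z_b}\ge-\eta\ge-\sigma\rho_Q .
\end{equation}
By Step 2, for each $l=0,\dots,Q$ there is a first point at distance at least $\rho_l$ from $z_1$. By \eqref{small}, its distance from $z_1$ is at most $2\rho_l$. Two of these points, $z_i$ and $z_j$, satisfy $\|u_{1i}-u_{1j}\|\le\sigma$. Name them so that
\[
\rho_Q\le R:=\|z_i-z_1\|\le\tfrac\sigma4\|z_j-z_1\| .
\]
Then $\|z_j-z_i\|\ge R$ and $\|u_{ij}-u_{1j}\|\le\sigma/2$. As $u_{i1}=-u_{1i}$, the set $\{1,j\}$ is balanced at $i$. By \eqref{small}, there is an interval $I$ containing $i$ with $\sigma R/2\le L_I\le\sigma R$, and \eqref{flat} holds for it. Step 1 gives $\delta\ge\eps\sigma R/4\ge\eta$, a contradiction.
\end{proof}

\begin{lemma}\label{conv}
In Lemma \ref{energy}, assume that $\Omega=\zer M\neq\emptyset$. Then the following hold.

\emph{(i)} $\sum_k\|d_k\|^2<\infty$, and every weak sequential cluster point of $\{x_k\}$ lies in $\Omega$.

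\emph{(ii)} If $\dist(x_k,\Omega)=O(\|d_k\|^\rho)$ for some $\rho\in(0,1]$, then $\sum_k\|d_k\|<\infty$. If $\rho=1$, then $\|d_k\|$ is bounded by a geometric sequence tending to zero.

\emph{(iii)} If $\dim H<\infty$, then $\sum_k\|d_k\|<\infty$.
\end{lemma}

\begin{proof}
(i) Taking $(w,w^*)=(P_\Omega x_k,0)$ in \eqref{E} gives
\begin{equation}\label{tail}
T_k:=\sum_{i\ge k}\|d_i\|^2\le C\|d_k\|\big(\dist(x_k,\Omega)+\|d_k\|\big).
\end{equation}
Hence $d_k\to0$ and $y_k\to0$. The closedness of $\gra M$ gives the assertion on cluster points.

If some $d_k$ vanishes, then so do all later ones by \eqref{tail}, and there is nothing more to prove. Otherwise put $\eps_j=2^{-j}\|d_0\|$, let $k_j$ be the first index with $\|d_{k_j}\|\le\eps_j$, and set
\[
q_j=x_{k_j},\qquad\ell_j=\eps_j+2\sum_{k_j\le i<k_{j+1}}\|d_i\|\ \ge\ \|q_{j+1}-q_j\| .
\]
It suffices to prove $\sum_j\ell_j<\infty$. Since $\|d_i\|>\eps_j/2$ for $i<k_{j+1}$, inequality \eqref{E} yields, for every $(w,w^*)\in\gra M$,
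\begin{equation}\label{L}
\eps_j\ell_j\le C\big(\|w^*\|\,\|q_{j+1}-w\|+\eps_j\|q_j-w\|+\|w^*\|^2+\eps_j^2\big).
\end{equation}

(ii) Taking $(w,w^*)=(P_\Omega q_j,0)$ in \eqref{L} gives $\ell_j=O(\eps_j^\rho)$, which is summable. If $\rho=1$, then \eqref{tail} gives $T_k\le C(T_k-T_{k+1})$ for large $k$, so $T_k$ decays geometrically.

(iii) \emph{Separating directions.} Let $\sigma_j=\ell_j/\eps_j$ and $w_j=J_{\sigma_jM}q_j$. Write $w_j=q_j+\ell_jn_j$, so that $-\eps_jn_j\in Mw_j$. The resolvent $J_{\sigma_jM}$ is nonexpansive and maps $q_j-d_{k_j}+\sigma_jy_{k_j}$ to $q_j-d_{k_j}$. Therefore
\[
\|w_j-q_j\|\le2\eps_j+\sigma_j\|y_{k_j}\|\le C\ell_j ,
\]
and the $n_j$ are bounded. Inserting $(w_j,-\eps_jn_j)$ in \eqref{L} gives $\ell_j\le C_1(\|n_j\|\ell_j+\eps_j)$ with some $C_1\ge1$.

Put $c=1/(2C_1)$, and call $j$ \emph{long} if $\ell_j>\eps_j/c$. For long $j$ we have $\|n_j\|\ge c$, and we set $\nu_j=n_j/\|n_j\|$. By monotonicity, every $(x,x^*)\in\gra M$ satisfies
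\[
\ip{\nu_j}{x-q_j}\ge c\ell_j-\frac{\|x^*\|}{c\,\eps_j}\|x-w_j\| .
\]
Apply this to $(z,0)$ with $z\in\Omega$, and to $(q_i-d_{k_i},y_{k_i})$ with $i>j$. Since $\eps_i=2^{j-i}\eps_j\le2^{j-i}\ell_j$, we obtain
\begin{align}
\ip{\nu_j}{z-q_j}&\ge c\ell_j,\label{sepz}\\
\ip{\nu_j}{q_i-q_j}&\ge c\ell_j-C_2\,2^{j-i}(\ell_j+\dots+\ell_{i-1}).\label{sepq}
\end{align}

\emph{Extraction of a chain.} Fix an integer $m\ge1$ with $2C_2(3/4)^m\le c/2$, and fix a horizon $N$. Call $j\le N$ a \emph{record} if $\ell_i\le(3/2)^{i-j}\ell_j$ for all $i\in[j,N]$. If $j$ is a long record, then \eqref{sepq} gives
\begin{equation}\label{sepexact}
\ip{\nu_j}{q_i-q_j}\ge c\ell_j/2\qquad(j+m\le i\le N).
\end{equation}
For any $i\le N$, the first record $j\ge i$ maximizes $(2/3)^j\ell_j$ over $[i,N]$. Hence $\ell_i\le(2/3)^{j-i}\ell_j$. The sum of the $\ell_i$ attached in this way to a record $j$ is at most $3\ell_j$.

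Select long records greedily. Take one with the largest $\ell_j$, discard the others at distance less than $m$ from it, and repeat. Let $S$ be the selected set. Its elements are at least $m$ apart. Each long record $i$ is at distance less than $m$ from some $j\in S$ with $\ell_j\ge\ell_i$. The records that are not long have $\ell_i\le\eps_i/c$. Consequently,
\begin{equation}\label{total}
\sum_{i\le N}\ell_i\le\frac{6\eps_0}{c}+6m\sum_{j\in S}\ell_j .
\end{equation}
If $j<j'$ are consecutive in $S$, then a long record between them was discarded by $j$ or by $j'$. So
\[
\|q_{j'}-q_j\|\le\sum_{i=j}^{j'}\ell_i\le\ell_j+\frac{3\eps_j}{c}+3m(\ell_j+\ell_{j'})\le K(\ell_j+\ell_{j'}),\qquad K=1+\frac3c+3m .
\]
By this and \eqref{sepexact}, the family $(q_j,\nu_j,2K\ell_j)_{j\in S}$, if nonempty, is a $(c/(4K),0)$-chain. By \eqref{sepz}, its depth is at most $\max_{a\le N}\dist(q_a,\Omega)$. Lemma \ref{chain} and \eqref{total} now give
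\begin{equation}\label{almost}
\sum_{i\le N}\ell_i\le C_3\Big(\eps_0+\max_{a\le N}\dist(q_a,\Omega)\Big),
\end{equation}
with $C_3$ independent of $N$.

\emph{Boundedness.} Suppose that $\|q_j\|\to\infty$ and $q_j/\|q_j\|\to u$ along a subsequence. Since $d_{k_j}\to0$ and $y_{k_j}\to0$, monotonicity gives $\ip{x^*}{u}\le0$ for every $(x,x^*)\in\gra M$. For $z\in\Omega$ and $s\ge0$ it follows that $\ip{x^*}{x-z-su}\ge0$, so $z+su\in\Omega$ by maximality. Thus $\dist(q_j,\Omega)=o(\|q_j\|)$ along the subsequence. By compactness of the unit sphere, there is $C_4$ such that
\[
\dist(q_j,\Omega)\le\frac{\|q_j-q_0\|}{2C_3}+C_4\qquad\text{for all }j .
\]
As $\|q_a-q_0\|\le\sum_{i\le N}\ell_i$ for $a\le N$, inequality \eqref{almost} gives $\sum_{i\le N}\ell_i\le2C_3(\eps_0+C_4)$ for every $N$.
\end{proof}

We can now prove the main theorems. We use the convention $\cot0=+\infty$.

\begin{theorem}\label{main}
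Let $A$ be maximal monotone, let $B$ be $\beta$-cocoercive, and let $\Omega=\zer(A+B)\ne\emptyset$. Suppose that $A+B$ is $\theta$-sectorial. Let \eqref{band} hold with $\gamma\|U\|<\beta$. Let $|\lambda_k-\lambda|\le\lambda\sin\chi$ for all $k$, where $\lambda\in(0,1]$ and $\chi\in[0,\pi/2)$. Assume that
\begin{equation}\label{cond}
\kappa<\Big(1-\frac{\gamma\|U\|}{\beta}\Big)\cot^2\frac{\theta+\chi}{2}.
\end{equation}
Then the iterates \eqref{algorithm} have the following properties.

\emph{(i)} $\sum_k\|x_k-p_k\|^2<\infty$, and every weak sequential cluster point of $\{x_k\}$ lies in $\Omega$.

\emph{(ii)} Suppose that, for some $\rho\in(0,1]$, we have $\dist(x,\Omega)\le C\|y\|^\rho$ whenever $y\in(A+B)x$ and $\|y\|$ is small enough. Then $\sum_k\|x_{k+1}-x_k\|<\infty$, and $\{x_k\}$ converges strongly to a point of $\Omega$. The convergence is R-linear if $\rho=1$.

\emph{(iii)} If $\dim H<\infty$, then, with no further assumption, $\sum_k\|x_{k+1}-x_k\|<\infty$ and $\{x_k\}$ converges to a point of $\Omega$.
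\end{theorem}

\begin{proof}
Use the normalization \eqref{normal}, so that $I\preceq W_k^{-1}\preceq\kappa I$ and $b<1$. Put $M=A+B$, $d_k=x_k-p_k$ and
\[
y_k=W_k^{-1}d_k-(Bx_k-Bp_k)\in Mp_k .
\]
The bounds on $W_k^{-1}$ and the cocoercivity of $B$ give
\[
\big\|W_k^{-1}d_k-\tfrac{\kappa+1}{2}d_k\big\|\le\tfrac{\kappa-1}{2}\|d_k\|,\qquad
\big\|Bx_k-Bp_k-\tfrac b2d_k\big\|\le\tfrac b2\|d_k\| .
\]
Hence $\|ty_k-d_k\|\le\sin\psi\,\|d_k\|$, where
\[
t=\frac{2}{\kappa+1-b},\qquad\psi=\arcsin\frac{\kappa-(1-b)}{\kappa+(1-b)} .
\]
Condition \eqref{cond} says that $\sin\psi<\cos(\theta+\chi)$, that is, $\theta+\psi+\chi<\pi/2$. Also $x_{k+1}-x_k+\lambda d_k=(\lambda-\lambda_k)d_k$. So \eqref{hyp} holds with $C_0=0$, and Lemma \ref{conv} applies. For (ii), note that $\dist(x_k,\Omega)\le\|d_k\|+C\|y_k\|^\rho$ for large $k$.
\end{proof}

For a constant relaxation parameter at most $1$, we may take $\chi=0$. For a constant parameter in $(1,2)$, we take $\lambda=1$ and $\sin\chi=\lambda_k-1$. This gives \eqref{introcond}. The next theorem treats the whole range \eqref{range}, at the price of a smaller variation of the metrics.

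\begin{theorem}\label{full}
Let $A$ be maximal monotone and $\theta$-sectorial, let $B$ be $\beta$-cocoercive with $\theta(B)\le\theta$, and let $\Omega\ne\emptyset$. Let $U$ be self-adjoint and strongly positive, and let
\[
0<\gamma<2\beta/\|U\|,\qquad0<\bar\lambda<2-\gamma\|U\|/(2\beta).
\]
There is $\eps>0$ such that conclusions \emph{(i)--(iii)} of Theorem \ref{main} hold whenever $\|\gamma_kU_k-\gamma U\|+|\lambda_k-\bar\lambda|\le\eps$ for all large $k$.
\end{theorem}

\begin{proof}
Use \eqref{normal}, so that $b<2$. Put $T=J_A(I-B)$ and $R=\bar\lambda(I-T)$. The map $T$ is $\frac{2}{4-b}$-averaged \cite[Lemma 3.2]{CTZ}. Hence $R$ is $\alpha$-cocoercive with $\alpha=\frac{4-b}{4\bar\lambda}>\frac12$. In particular, $R$ is maximal monotone, and $\zer R=\Omega$.

We first show that $R$ is sectorial. Take finitely many points $x$. Approximate the corresponding points $(Tx,x-Bx-Tx)$ of $\gra A$ by points of the graph of a map $F$ with $\theta(F)\le\theta$. Compress $F$ and $B$ to a finite-dimensional subspace $E$ containing all the vectors involved, and mollify. This gives smooth maps $\tilde F,\tilde B$ with $\theta$-sectorial Jacobians, and $\tilde B$ is $1/b$-cocoercive. Since resolvents are nonexpansive, $\tilde R=I-J_{\tilde F}(I-\tilde B)$ approximates $I-T$ at the given points.

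Let $\xi$ be a complex vector, $r=\tilde R'\xi$ and $\xi'=\xi-r$. By the chain rule, $r=D_1\xi'+D_2\xi$, where $D_1$ and $D_2$ are Jacobians of $\tilde F$ and $\tilde B$. Thus
\[
\ip{r}{\xi}=\ip{D_1\xi'}{\xi'}+\ip{D_2\xi}{\xi}+\|r\|^2-\ip{D_2\xi}{r}.
\]
Let $\Sigma$ be the real part of the sum of the first three terms. Since $\|D_2\xi\|^2\le b\re\ip{D_2\xi}{\xi}$, the last term has modulus at most $\frac{\sqrt b}{2}\Sigma\le\frac34\Sigma$. So $\tilde R'$ is $\theta'$-sectorial, with $\tan\theta'=4(1+\tan\theta)$. The maps $\bar\lambda\tilde RP_E$ then show that $R$ is $\theta'$-sectorial.

Now discard finitely many iterates. By \eqref{normal} and the monotonicity of $A$,
\[
\|p_k-Tx_k\|\le\|W_k^{-1}-I\|\,\|x_k-p_k\| .
\]
For small $\eps$, the vector $d_k:=x_k-x_{k+1}$ therefore satisfies $d_k=Rx_k+e_k$ with $\|e_k\|\le C\eps\|d_k\|$. Here and below, $C$ does not depend on $\eps$. Put $y_k=Rx_{k+1}=R(x_k-d_k)$ and $\Delta_k=Rx_k-Rx_{k+1}$. Since $\ip{\Delta_k}{d_k}\ge\alpha\|\Delta_k\|^2$,
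\[
\|Rx_{k+1}\|^2\le\|Rx_k\|^2-(2\alpha-1)\|\Delta_k\|^2+2\|\Delta_k\|\,\|e_k\| .
\]
Summation gives $|\Delta|_{k,l}\le C(\|d_k\|+|e|_{k,l})$. As $y-d=-\Delta-e$, we get
\[
|y-d|_{k,l}\le C\eps\,|d|_{k,l}+C\|d_k\| .
\]
If $C\eps<\cos\theta'$, this is \eqref{hyp} for $M=R$, $t=\lambda=1$ and $\chi=0$. Finally, $\|d_k\|$ is comparable to $\|x_k-p_k\|$, and $\dist(0,(A+B)p_k)\le C\|x_k-p_k\|$. Lemma \ref{conv} completes the proof.
\end{proof}

The threshold in Theorem \ref{main} cannot be raised for any operator $B$.

\begin{theorem}\label{converse}
Let $B:H\to H$ be cocoercive, and let $\kappa>\cot^2(\theta(B)/2)$. There exist a proper lower semicontinuous strongly convex function $g$, a self-adjoint strongly positive operator $U$, a point $x_0$ and $\bar\gamma>0$ with the following property. For $A=\partial g$, problem \eqref{problem} has a unique solution $z$. For every constant step size $\gamma\in(0,\bar\gamma]$ and all $\lambda_k\in(0,2]$, there are metrics with $U/\kappa\preceq U_k\preceq U$ such that no subsequence of the iterates \eqref{algorithm} converges weakly to $z$.
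\end{theorem}

\begin{proof}
Write $\kappa=\cot^2(\theta/2)$ with $0<\theta<\theta(B)$. Some compression of $B$ has, at some point $z$, a Jacobian that violates the second inequality in \eqref{sector} for two vectors $u$ and $v$. These vectors span a plane $\Pi$. For $\eps>0$, let
\[
g(x)=\tfrac\eps2\|x-z\|^2-\ip{Bz}{x}\quad\text{on }z+\Pi,\qquad g=+\infty\quad\text{elsewhere}.
\]
Then $z$ is the unique solution. Define $G:\Pi\to\Pi$ by $G(\xi)=P_\Pi(B(z+\xi)-Bz)+\eps\xi$. Fix $\eps$ so small that $G'(0)$ is not $\theta$-sectorial. Write $G'(0)=S+K$, with $S$ symmetric positive definite and $K$ skew.

Identify $\Pi$, with the inner product $\ip{S\cdot}{\cdot}$, with $\mathbb C$. Then $S^{-1}K$ is skew. For a suitable orientation it is multiplication by $\ii\tan\theta'$, where $\theta<\theta'<\pi/2$. Thus
\[
S^{-1}G(\xi)=e^{\ii\theta'}\xi/\cos\theta'+o(|\xi|).
\]
Take $U=S^{-1}\oplus I$ on $\Pi\oplus\Pi^\perp$, and $x_0=z+\xi_0$ with $\xi_0\in\Pi\setminus\{0\}$. Given $x_k=z+\xi_k$ with $\xi_k\in\Pi$, Lemma \ref{turn} provides $W_k$ that multiplies $S^{-1}G(\xi_k)$ by $\kappa^{-1/2}e^{\ii(\pi/2-\theta)}$. The operator $U_k=W_kS^{-1}\oplus I$ is self-adjoint on $H$ and lies between $U/\kappa$ and $U$.

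The vector $d_k=x_k-p_k$ lies in $\Pi$ and solves $d_k=\gamma W_kS^{-1}(G(\xi_k)-\eps d_k)$. For small $\gamma$ we therefore have $|d_k|\le C\gamma|\xi_k|$ and
\[
\re\frac{d_k}{\gamma\xi_k}=-\frac{\sin(\theta'-\theta)}{\sqrt\kappa\,\cos\theta'}+o(1)+O(\gamma),
\]
where $o(1)$ refers to $\xi_k\to0$. Choose $r>0$ and $\bar\gamma>0$ such that $C\bar\gamma\le\frac14$ and the right side is negative for $|\xi_k|\le r$ and $\gamma\le\bar\gamma$. Since $\xi_{k+1}=\xi_k-\lambda_kd_k$, we always have $|\xi_{k+1}|\ge|\xi_k|/2$, and $|\xi_{k+1}|\ge|\xi_k|$ when $|\xi_k|\le r$. So the iterates stay in the plane $z+\Pi$, and $|\xi_k|\ge\min\{|\xi_0|,r/2\}$ for all $k$.
\end{proof}

\section{Applications}

\subsection{Application to variational inequalities}

Let $B$ be cocoercive on $\mathbb R^n$, and let $g$ be proper, lower semicontinuous and convex. Problem \eqref{problem} with $A=\partial g$ is the mixed variational inequality
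\begin{equation}\label{vi}
\ip{Bx}{y-x}+g(y)-g(x)\ge0\qquad\text{for all }y .
\end{equation}
Fix $\lambda_k\equiv\lambda\in(0,1]$. Call $\kappa\ge1$ \emph{safe for $B$} if the following holds for every $g$ making \eqref{vi} solvable and every $U$: for all sufficiently small $\gamma$, every sequence \eqref{algorithm} obeying \eqref{band} converges to a solution.

\begin{corollary}
Every $\kappa<\cot^2(\theta(B)/2)$ is safe for $B$, and no $\kappa>\cot^2(\theta(B)/2)$ is safe. In particular, some $\kappa>1$ is safe if and only if $\theta(B)<\pi/2$. All $\kappa$ are safe if and only if $B$ is the gradient of a convex function.
\end{corollary}

\begin{proof}
Combine Lemma \ref{calculus} with Theorems \ref{main} and \ref{converse}. A Lipschitz gradient of a convex function has angle $0$. Conversely, if $\theta(B)=0$, then $B$ is cyclically monotone by Lemma \ref{cyclic}. Being maximal monotone and single-valued, it is the gradient of a convex function \cite{Ro}.
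\end{proof}

\subsection{Application to the proximal point algorithm}

When $B=0$, the constant $\beta$ is arbitrarily large, so the step size disappears from \eqref{cond}. Lemma \ref{calculus}(iii) and Theorem \ref{main} give the following result.

\begin{corollary}
Let $H$ be finite-dimensional. Let $A$ be maximal monotone and $n$-cyclically monotone, $n\ge3$, with $\zer A\ne\emptyset$. If $U/\kappa\preceq U_k\preceq U$ and $\kappa<\cot^2\frac{\pi}{2n}$, then $x_{k+1}=J_{U_kA}x_k$ converges with finite length to a zero of $A$.
\end{corollary}

For $n=3$, for instance, the metrics may vary freely within any factor smaller than $3$.

\section{Examples}

\begin{example}[The strict inequality is needed]
Let $H=\mathbb C$, $A=0$ and $Bx=e^{\ii\theta}x$, where $0<\theta<\pi/2$. Let $\kappa=\cot^2(\theta/2)$. Lemma \ref{turn} gives metrics between $I/\kappa$ and $I$ for which $x_{k+1}=(1-\ii\lambda\gamma\kappa^{-1/2})x_k$. If $x_0\neq0$, the iterates are unbounded for all $\gamma,\lambda>0$.
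\end{example}

\begin{example}[Over-relaxation lowers the threshold]\label{triangle}
Let $H=\mathbb C$, $\omega=e^{2\pi\ii/3}$ and $B=0$. Let $A$ be the normal cone operator of the triangle with vertices $1,\omega,\omega^2$. Take $\lambda_k=3/2$, so that $\theta=0$ and $\chi=\pi/6$. Theorem \ref{main} gives convergence for $\kappa<\cot^2(\pi/12)=7+4\sqrt3$.

Now let $\kappa=7+4\sqrt3$, and put $x_k=-\ii\sqrt3\,\omega^k$ and $p_k=\omega^k$. Then
\[
x_{k+1}=x_k+\tfrac32(p_k-x_k),\qquad x_k-p_k=2e^{-2\pi\ii/3}\omega^k,\qquad e^{-\pi\ii/3}\omega^k\in Ap_k .
\]
Lemma \ref{turn}, with $\psi=\pi/3$, gives $U_k$ between $I/\kappa$ and $I$ such that $x_k-p_k\in U_kAp_k$. So the algorithm has a cycle of period three exactly at the threshold \eqref{cond}.
\end{example}

\begin{example}[Finite dimension is needed in Theorem \ref{main}(iii)]
Let $H=\ell^2$ with basis $e_0,e_1,\dots$. Let $A=0$, $Be_0=0$ and $Be_j=2^{-j}e_j$ for $j\ge1$. Take $x_0=\sum_{j\ge1}e_j/j$, $\lambda_k=1$, $\gamma_k=\gamma\in(0,1]$ and $\eps\in(0,1)$. Put
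\[
U_k=I+\eps(e_0\otimes u_k+u_k\otimes e_0),\qquad u_k=Bx_k/\|Bx_k\| .
\]
Then $\|U_k-I\|=\eps$ and $U_kBx_k=Bx_k+\eps\|Bx_k\|e_0$. Hence $Bx_k=B(I-\gamma B)^kx_0$. For $j\ge1$ and $2^j\le k<2^{j+1}$,
\[
\|Bx_k\|\ge2^{-j}(1-2^{-j})^{2^{j+1}}/j\ge2^{-j}/(16j).
\]
Thus $\ip{x_k}{e_0}=-\gamma\eps\sum_{i<k}\|Bx_i\|\to-\infty$, however small $\eps$ and $\gamma$ are.
\end{example}

\section{Conclusions}

The angle of the operator determines how much the metric may vary in forward-backward splitting. Below the ratio $\cot^2(\theta/2)$, the summability condition \eqref{summable} is unnecessary in finite dimension, and the iterates have finite length. Above this ratio, the algorithm can fail for every cocoercive operator of angle $\theta$. In infinite dimension the residuals remain square-summable below the threshold, but convergence of the iterates needs an additional assumption.

Two quantitative questions remain open. We do not know the optimal dependence of \eqref{cond} on the step size. For over-relaxation, we have shown that the angle $\chi$ is optimal only in the case of Example \ref{triangle}.

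\end{document}
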